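\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{When Faber--Walsh polynomials are Chebyshev polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $E\subset\C$ have finitely many simply connected compact components, none a point. We prove that, for some choice of the nodes, the Faber--Walsh polynomials of $E$ with degrees in a fixed set of positive upper density are the Chebyshev polynomials of uncountably many level curves of the Green's function if and only if $E$ is a polynomial pre-image of a segment, a disk or a filled ellipse. No boundary regularity is assumed, and the density condition is sharp. For a finite union of real intervals we work on $E$ itself. For all large degrees we determine, up to constant factors, the relative amount by which the Faber--Walsh polynomial misses the minimal norm, and hence exactly when it is the Chebyshev polynomial.
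\end{abstract}

\section{Introduction}

The Faber polynomials of a simply connected compact set are read off from a conformal map, whereas its Chebyshev polynomials solve a minimax problem and are rarely known explicitly. Faber~\cite{Faber} found that the two families agree for a segment and for all ellipses with the same foci. Walsh~\cite{Walsh56,Walsh58} extended Faber's construction to sets with several components. S\`ete and Liesen~\cite[Theorem~4.2]{SL} proved that for the sets $\bigcup_{j=1}^d e^{2\pi ij/d}[C,D]$, $0<C<D$, with periodically chosen nodes, the Faber--Walsh polynomials of degree $d,2d,3d,\dots$ are the Chebyshev polynomials. They also observed numerically that this relation fails in general for two intervals of different length.

Further sufficient conditions are known. Chebyshev polynomials can be transplanted to polynomial pre-images~\cite{FP,KB}, and Schiefermayr and S\`ete~\cite{SS} described Walsh's map for such pre-images. Chebyshev polynomials that are common to all level curves of the Green's function occur for lemniscates~\cite{Faber}, for real polynomial pre-images of an interval~\cite{CSZ,Fischer} and, in a sparse set of degrees, for certain Julia sets~\cite{Stawiska}. Mi\~na-D\'iaz and Rubin~\cite{MR} showed that such a common polynomial must be a Faber polynomial. They asked whether coincidence in one degree on the set itself persists on all level curves; a counterexample is reported in~\cite{Counter}. These results do not determine the sets on which the two families agree, and we know of no earlier classification, even for connected sets.

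The aim of this paper is to prove a converse. Suppose that the Faber--Walsh polynomials with degrees in a set of positive upper density are the Chebyshev polynomials of uncountably many level curves, for instance of those in an arbitrarily thin band around $E$. We show that $E$ is then a polynomial pre-image of a segment, a disk or a filled ellipse (Theorem~\ref{thm:main}). For every other $E$, on each level curve outside a countable family, the two families do not agree along any infinite arithmetic progression of degrees (Corollary~\ref{cor:single}). For general $E$ we do not decide whether coincidence on $E$ alone suffices for the classification. We do so for finite unions of real intervals, where a two-sided norm estimate identifies all large degrees of coincidence (Theorem~\ref{thm:real}).

Section~\ref{sec:prelim} collects definitions and basic facts. The classification is proved in Section~\ref{sec:main}, and real intervals are treated in Section~\ref{sec:real}. Section~\ref{sec:ex} contains two examples, the second of which shows that the density condition is sharp.

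\section{Faber--Walsh and Chebyshev polynomials}\label{sec:prelim}

Throughout, $E$ is the union of $N\ge1$ disjoint compact connected sets with connected complements, none a point, and $\cK=\widehat\C\setminus E$. By Walsh's theorem~\cite{Walsh56} there is a unique conformal map $\Phi(z)=z+O(1/z)$ of $\cK$ onto a domain
\[
\cL=\{w\in\widehat\C:|U(w)|>\mu\},\qquad U(w)=\prod_{j=1}^N(w-a_j)^{m_j},
\]
where $m_j>0$, $\sum m_j=1$, and $\mu$ is the capacity of $E$. The boundary of $\cL$ consists of $N$ disjoint analytic Jordan curves, each surrounding one of the foci $a_j$.

Put $B=U\circ\Phi$. This function may be multivalued, but $|B|$ and $B'/B$ are single-valued. The Green's function of $\cK$ with pole at infinity is $g=\log(|B|/\mu)$, and it has finitely many critical points. We set $g=0$ on $E$ and
\[
E_\sigma=\{z:g(z)\le\log\sigma\},\qquad\sigma\ge1,
\]
so that $E_1=E$. Sets such as $\{g>x\}$ are understood to contain $\infty$.

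Let $\alpha_1,\alpha_2,\dots$ be nodes chosen from the foci, and let $N_{n,j}$ count the occurrences of $a_j$ among the first $n$ of them. Define
\[
\delta_n=(\delta_{n,j})_{j=1}^N=(N_{n,j}-nm_j)_{j=1}^N,\qquad |\delta_n|=\max_j|\delta_{n,j}|.
\]
The sequence of nodes is \emph{admissible} if $|\delta_n|$ is bounded. With $u_n(w)=\prod_{k=1}^n(w-\alpha_k)$, the \emph{Faber--Walsh polynomial} $b_n$ is the polynomial part of $u_n\circ\Phi$ at infinity; see~\cite{Walsh58} and~\cite[Corollary~3.1]{SL}. For $N=1$ it is the monic Faber polynomial.

For $\delta\in\R^N$ with coordinate sum zero, let $G_\delta$ be the linear combination of the functions $\log|\Phi-a_j|$ with the coordinates of $\delta$ as coefficients. It is harmonic in $\cK$, vanishes at $\infty$, and satisfies $|G_\delta|\le C|\delta|$. If $\delta\ne0$, the maximum principle shows that $G_\delta$ is not constant on any level set $\{g=x\}$, $x>0$, and that its boundary values are not constant. We have
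\begin{equation}\label{eq:modu}
|u_n\circ\Phi|=\mu^n\exp(ng+G_{\delta_n}).
\end{equation}
On $\{g\ge x\}$ the difference $b_n-u_n\circ\Phi$ is the Cauchy integral of $u_n\circ\Phi$ over $\{g=x/2\}$. Hence for fixed $x>0$ and large $n$ the function
\begin{equation}\label{eq:h}
h_n=\log\frac{b_n}{u_n\circ\Phi}
\end{equation}
is holomorphic on $\{g\ge x\}$, and it tends to zero uniformly there. At infinity, $h_n(z)=O(z^{-n-1})$.

Near infinity we use the branch $B(z)=z+O(1)$ and its inverse $\chi$. Let $F_n$ be the polynomial part of $B^n$. It is the only polynomial for which
\[
f_n(w):=F_n(\chi(w))=w^n+O(1/w).
\]

\begin{lemma}\label{lem:balanced}
If $\delta_n=0$, then $b_n=F_n$. Conversely, if $n\ge N-1$ and $b_n/B^n=1+O(z^{-N})$, then $\delta_n=0$.
\end{lemma}

\begin{proof}
Near infinity, $(u_n\circ\Phi)/B^n=\prod_j(1-a_j/\Phi)^{\delta_{n,j}}$. This gives the first claim. In the second, the product is $1+O(z^{-N})$, so $\sum_j\delta_{n,j}a_j^p=0$ for $0\le p<N$. This Vandermonde system has only the trivial solution.
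\end{proof}

For an infinite compact set $X$, the \emph{Chebyshev polynomial} $T_n(\cdot;X)$ is the unique monic polynomial of degree $n$ with least maximum norm $\|\cdot\|_X$. Its \emph{extremal points} are the points of $X$ at which this norm is attained. We need two standard facts about them.

\begin{lemma}\label{lem:extremal}
Fix $\sigma>1$. For $n\ge1$ the polynomial $T_n(\cdot;E_\sigma)$ has at least $n+1$ extremal points, all on $\partial E_\sigma$. The largest distance from a point of $\partial E_\sigma$ to the set of extremal points tends to zero as $n\to\infty$.
\end{lemma}

\begin{proof}
By Kolmogorov's criterion, a monic $p$ of degree $n$ is minimal if and only if no polynomial $q$ of lower degree has $\re(q\bar p)>0$ at all extremal points. If there were at most $n$ such points, interpolation would provide such a $q$.

Suppose that an open disk $\Delta$ meets $\partial E_\sigma$ but contains no extremal point for infinitely many $n$. By the criterion, these $T_n$ are also the Chebyshev polynomials of $\partial E_\sigma\setminus\Delta$. Since $\|T_n\|^{1/n}$ tends to the capacity~\cite[Section~5.5]{Ransford}, that set has the same capacity as $E_\sigma$. This is impossible, because the equilibrium measure of $E_\sigma$ is unique and charges $\Delta$. Compactness completes the proof.
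\end{proof}

\section{On the coincidence of the two families}\label{sec:main}

We call $E$ an \emph{elliptic pre-image} if $E=P^{-1}(\Omega)$, where $P$ is a nonconstant polynomial and $\Omega$ is a segment, a closed disk or a closed filled ellipse. The upper density of a set $S$ of positive integers is $\limsup_{X\to\infty}|S\cap[1,X]|/X$.

\begin{theorem}\label{thm:main}
For $E$ as in Section~\ref{sec:prelim} the following are equivalent.
\begin{enumerate}
\item[(i)] $E$ is an elliptic pre-image.
\item[(ii)] There are an admissible sequence and an integer $d\ge1$ such that $b_{dk}=T_{dk}(\cdot;E_\sigma)$ for all $k\ge1$ and all $\sigma\ge1$.
\item[(iii)] There are an admissible sequence, a set $S$ of positive upper density and an uncountable set $\Sigma\subset(1,\infty)$ such that $b_n=T_n(\cdot;E_\sigma)$ for all $n\in S$ and all $\sigma\in\Sigma$.
\end{enumerate}
\end{theorem}

The implication (i)$\Rightarrow$(ii), which contains~\cite[Theorem~4.2]{SL}, follows by combining known results, and (ii)$\Rightarrow$(iii) is trivial. The new part is (iii)$\Rightarrow$(i). We first show that the large number of extremal points forces many $f_n$ to have an exact rotational symmetry of order comparable to $n$. We then show algebraically that only elliptic pre-images have so many symmetries.

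\subsection{Polynomial pre-images}

Let $E=P^{-1}(\Omega)$, where $P$ is monic of degree $d$ and $\Omega$ is a set as in Section~\ref{sec:prelim} with one component. Let $\varphi(z)=z+O(1)$ map the exterior of $\Omega$ onto the exterior of a disk centered at $0$, and let $F_k^\Omega$ be the polynomial part of $\varphi^k$. By~\cite[Theorems~3.2 and~3.3]{SS}, the numbers $dm_j$ are integers and $B^d=\varphi\circ P$. Choose the nodes with period $d$, with $a_j$ occurring $dm_j$ times in each period. Then $\delta_{dk}=0$ and $E_\sigma=P^{-1}(\Omega_{\sigma^d})$, and so
\begin{equation}\label{eq:transplant}
b_{dk}=F_{dk}=F_k^\Omega\circ P,\qquad
T_{dk}(\cdot;E_\sigma)=T_k(\cdot;\Omega_{\sigma^d})\circ P.
\end{equation}
The second identity is the transplantation theorem of~\cite{FP,KB}. If $\Omega$ is a segment, a disk or a filled ellipse, then $F_k^\Omega=T_k(\cdot;\Omega_\sigma)$ for all $\sigma\ge1$ by Faber's theorem~\cite{Faber}. This proves (i)$\Rightarrow$(ii).

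\begin{lemma}\label{lem:elliptic}
The set $E$ is an elliptic pre-image under a polynomial of degree $d$ if and only if $f_d(w)=w^d+\gamma w^{-d}$ for some $\gamma\in\C$. In this case $f_{dk}(w)=w^{dk}+\gamma^kw^{-dk}$ for all $k\ge1$. If $|\gamma|=\mu^{2d}$, then $E$ is the pre-image of a segment.
\end{lemma}

\begin{proof}
Let $E=P^{-1}(\Omega)$ be an elliptic pre-image. We may take $P$ monic and $\Omega$ centered at $0$. Then $\varphi^{-1}(\xi)=\xi+\gamma/\xi$ for some $\gamma$, so $P=B^d+\gamma B^{-d}$. The formula for $f_{dk}$ follows because $\xi^k+\gamma^k\xi^{-k}$ is a polynomial in $\xi+\gamma/\xi$.

Conversely, let $P=F_d=B^d+\gamma B^{-d}$ near infinity. By analytic continuation, $P$ maps $\partial E_\sigma$ into $\{\xi+\gamma/\xi:|\xi|=(\sigma\mu)^d\}$ for $\sigma>1$. If $|\gamma|>\mu^{2d}$, one of these curves is a segment. The maximum principle for harmonic functions then shows that $P(E_\sigma)$ lies in a line, which is impossible since $E_\sigma$ has interior points. Thus $|\gamma|\le\mu^{2d}$. Let $\Omega$ be the convex hull of $\{\xi+\gamma/\xi:|\xi|=\mu^d\}$. Then $P(\C\setminus E)\subset\C\setminus\Omega$ and $P(\partial E)\subset\partial\Omega$. Hence $\C\setminus E$ is open and closed in $P^{-1}(\C\setminus\Omega)$. The latter set is connected, because each of its components is mapped onto $\C\setminus\Omega$ and is therefore unbounded. So $E=P^{-1}(\Omega)$.
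\end{proof}

\subsection{From extremal points to symmetry}

In this subsection we assume that $E$ is \emph{not} an elliptic pre-image. By Lemma~\ref{lem:elliptic}, no power $B^\ell$, $\ell\ge1$, is then a polynomial. Positive constants $c,C$ are independent of $n$ and may change from line to line. Define
\[
H_n=\log\frac{|b_n|}{|B|^n},\qquad A_n(x)=\max_{g=x}H_n,\qquad
\lambda_n=n-\frac{b_n'/b_n}{B'/B}.
\]
The function $\lambda_n$ is meromorphic in $\cK$ and vanishes at $\infty$. It is not constant, since $b_n\ne B^n$. In the local coordinate $s=\log B$,
\begin{equation}\label{eq:grad}
\frac{\partial H_n}{\partial\re s}=-\re\lambda_n,\qquad
\frac{\partial H_n}{\partial\im s}=\im\lambda_n .
\end{equation}
Since $H_n$ is subharmonic in $\cK$ and $H_n(\infty)=0$, the maximum principle shows that $A_n$ is nonnegative and convex. For fixed $x>0$ and large $n$ we have $H_n=G_{\delta_n}+\re h_n$ on $\{g\ge x\}$. Thus $A_n(x)\le C$, and Harnack's inequality applied to $A_n(x)-H_n$ gives, for fixed $y>x$,
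\begin{equation}\label{eq:harnack}
|H_n|\le CA_n(x)\quad\text{on }\{g\ge y\}.
\end{equation}

Studying maximum points through the logarithmic derivative goes back to Blumenthal~\cite{Blumenthal} and Hayman~\cite{Hayman}. A relation between their number near the origin and rotational symmetry is investigated in~\cite{EPS}.

\begin{lemma}\label{lem:generic}
There is a countable set $Z\subset(0,\infty)$, depending only on $E$, such that the following holds for all positive $x\notin Z$, all admissible sequences and all $n\ge1$. The derivative $A_n'(x)$ exists. At every maximum point of $H_n$ on $\{g=x\}$, the function $\lambda_n$ is locally univalent and equals $-A_n'(x)$. If $z(t)$ and $\tilde z(t)$ are its local inverses at two such points, then $g(z(t))=g(\tilde z(t))$ for all real $t$ near $-A_n'(x)$.
\end{lemma}

\begin{proof}
Only countably many polynomials occur as some $b_n$, so it suffices to treat one. Put into $Z$ the critical values of $g$, the values of $g$ at the finite zeros of $\lambda_n'$, and the points at which $A_n$ is not differentiable. For other $x$, the function $H_n-A_n\circ g\le0$ vanishes at each maximum point on $\{g=x\}$. Its gradient vanishes there too, and~\eqref{eq:grad} gives $\lambda_n=-A_n'(x)$.

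The pairs $(z,\tilde z)$ of finite noncritical points of $\lambda_n$ with $\lambda_n(z)=\lambda_n(\tilde z)\in\R$ form a real-analytic manifold of dimension one, locally parametrized by this common value. The real-analytic function $g(z)-g(\tilde z)$ has countably many isolated zeros on it, and vanishes identically near its other zeros. Add to $Z$ the values $g(z)$ at the isolated zeros.
\end{proof}

\begin{lemma}\label{lem:small}
Fix an admissible sequence, $x>0$ and $\eta>0$. There is $C_0$ such that the set $\{n:A_n(x)\le e^{-C_0n}\}$ has upper density at most $\eta$.
\end{lemma}

\begin{proof}
It suffices to show, for each fixed $\ell\ge1$, that for large $C_0$ this set contains only finitely many pairs $n,n+\ell$. Otherwise there is a sequence $n\to\infty$ with $A_n(x),A_{n+\ell}(x)\le\epsilon_n^n$, where $0<\epsilon_n\to0$. Choose $\rho$ with $\{g\le x\}\subset\{|z|<\rho-1\}$. By~\eqref{eq:h}, this disk contains all zeros of $b_n$ and $b_{n+\ell}$ for large $n$. By~\eqref{eq:harnack} and the gradient estimate for harmonic functions, $|b_k'/b_k-kB'/B|\le C\epsilon_n^n$ on $|z|=\rho$ for $k=n,n+\ell$. Therefore the polynomial
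\[
W=(n+\ell)b_n'b_{n+\ell}-nb_nb_{n+\ell}'
\]
satisfies $|W|\le(C\epsilon_n)^n$ for $|z|\le\rho$.

By Cartan's lemma~\cite[Lecture~11]{Levin}, $|b_nb_{n+\ell}|\ge\epsilon_n^{(2n+\ell)/4}$ outside finitely many open disks whose radii add up to at most $6\epsilon_n^{1/4}$. After merging disks we may assume that their closures are disjoint. Suppose that one of them contains $p\ge1$ zeros of $b_n$ and $p'$ zeros of $b_{n+\ell}$. The integral of $W/(2\pi i\,b_nb_{n+\ell})$ over its boundary is the integer $(n+\ell)p-np'$. For large $n$ it has modulus less than one, so $\ell p/n=p'-p$ is an integer.

Thus the zeros of $b_n$ lie in at most $\ell$ disks with radii tending to zero, and the number in each is an integer multiple of $n/\ell$. A subsequence of $b_n^{\ell/n}$ therefore converges to a polynomial near infinity. But $b_n^{\ell/n}\to B^\ell$ there, a contradiction.
\end{proof}

\begin{proposition}\label{prop:sym}
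Let $E$ not be an elliptic pre-image. Let $0<x_1<x_2<x_3$ lie outside $Z$, and let $[x_1,x_3]$ contain no critical value of $g$. Suppose that, for some admissible sequence, the set $S$ of those $n$ for which $b_n$ is the Chebyshev polynomial of all three sets $\{g\le x_i\}$ has positive upper density. Then there is $C$ such that, for all $n$ in a set of positive upper density,
\begin{equation}\label{eq:lac}
f_n(w)=\sum_{j=0}^\infty c_{n,j}w^{n-jD_n}\quad\text{with an integer }D_n\in[n/C,Cn].
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:small} we may shrink $S$, keeping its upper density positive, so that $A_n(x_2)\ge e^{-C_0n}$ on $S$. Let $n\in S$ be large, and write $A,H,\lambda$ for $A_n,H_n,\lambda_n$. Fix $x_0\in(0,x_1)$ such that $[x_0,x_3]$ contains no critical value of $g$.

\emph{Step 1: decay between levels.} Let $a(x)=\max_{g=x}|h_n|$. The function $|h_n|e^{ng}$ is subharmonic and vanishes at $\infty$, so
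\begin{equation}\label{eq:schwarz}
a(y)\le e^{-n(y-x)}a(x)\quad\text{for fixed }0<x<y.
\end{equation}
We claim that $|\delta_n|\le Ca(x_3)$. Otherwise, along a subsequence, $\delta_n/|\delta_n|\to\delta\ne0$ and $H/|\delta_n|\to G_\delta$ uniformly on $\{g=x_3\}$. The maximum points of $H$ become dense there by Lemma~\ref{lem:extremal}. So $G_\delta$ is constant on $\{g=x_3\}$, which is impossible.

Now fix $0<x<y\le x_3$ and $x<x'<x''<y$. By~\eqref{eq:harnack} and the claim, $|\re h_n|\le C(A(x)+a(x_3))$ on the domain $\{g>x'\}$. Since $h_n(\infty)=0$, it follows that $a(x'')\le C(A(x)+a(x_3))$. By~\eqref{eq:schwarz} the last term can be absorbed, so $a(x'')\le CA(x)$. Using the claim and~\eqref{eq:schwarz} again,
\begin{equation}\label{eq:decay}
A(y)\le a(y)+C|\delta_n|\le Ca(y)\le e^{-cn}A(x).
\end{equation}
If also $y\ge x_0$, then~\eqref{eq:grad}, \eqref{eq:harnack} and~\eqref{eq:decay} give
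\[
\max_{g=y}|\lambda|\le CA((x+y)/2)\le e^{-cn}A(x).
\]
In particular $\lambda$ is holomorphic and $|\lambda|\le1$ on $\{x_0\le g\le x_3\}$. Put $t_i=-A'(x_i)$ for $i=1,2$. By convexity, $t_i\ge(A(x_i)-A(x_3))/(x_3-x_i)\ge cA(x_i)$. Hence
\begin{equation}\label{eq:lambda}
t_2\ge e^{-Cn},\qquad \max_{g=y}|\lambda|\le e^{-cn}t_i\quad\text{for fixed }y\in(x_i,x_3].
\end{equation}

\emph{Step 2: a closed level curve of $|\lambda|$.} The set $\{x_0<g<x_3\}$ consists of at most $N$ annuli. One of them, $\cA$, contains at least $n/N$ maximum points of $H$ on $\{g=x_2\}$. Let $m\le1$ be the sum of the $m_j$ belonging to the components of $E$ that $\cA$ surrounds. Then $\xi=B^{1/m}$ maps $\cA$ conformally onto a round annulus.

Choose $R$ strictly between $\max_{g=x_2}|\lambda|$ and twice this number, and different from the moduli of the critical values of $\lambda$ on $\overline\cA$. By Lemma~\ref{lem:generic} and~\eqref{eq:lambda},
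\begin{equation}\label{eq:R}
e^{-Cn}\le t_2<R\le2e^{-cn}t_1<1 .
\end{equation}
By the maximum principle, $|\lambda|<R$ on $\cA\cap\{g\ge x_2\}$. Let $\cG$ be the component of $\cA\cap\{|\lambda|<R\}$ containing this ring.

We show that $\cG\subset\{g>x_1\}$. If not, a path in $\cG$ joins the level $x_2$ to a point $z$ on the level $x_1$. By Lemmas~\ref{lem:extremal} and~\ref{lem:generic} there is $z^*$ with $|z^*-z|=o(1)$ and $\lambda(z^*)=t_1$. Take a disk of fixed radius about $z$ inside $\cA\cap\{g<x_2\}$. By Beurling's projection theorem~\cite[Chapter~III]{GM}, the path has harmonic measure $1-o(1)$ at $z^*$ in the slit disk. As $|\lambda|\le1$, the two-constants theorem yields
\[
\log t_1\le(1-o(1))\log R\le\log R+o(n),
\]
contrary to~\eqref{eq:R}.

So $\partial\cG\cap\cA$ is a nonempty union of disjoint analytic Jordan curves in $\{x_1\le g\le x_2\}$. None is contractible in $\cA$: otherwise $|\lambda|<R$ on both of its sides, although $\lambda'\ne0$ on it. Since $\cG$ is connected and adjoins the outer boundary, there is just one such curve $\Gamma$, and it winds once around $\cA$. The map $\lambda/R$ is a covering of the unit circle by $\Gamma$, with $M$ sheets, say. The function $\lambda-R$ is bounded by $2$ in $\cA$, and by~\eqref{eq:lambda} its modulus is at least $R/2\ge e^{-Cn}$ on the level $(x_2+x_3)/2$. By the Poisson--Jensen formula it has $O(n)$ zeros in $\cA\cap\{x_1\le g\le x_2\}$. Thus $M\le Cn$.

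From now on we use the coordinate $\xi$ on $\cA$. Since $|\lambda|$ decreases outwards across $\Gamma$, there is a conformal map $\Psi$ of a neighborhood of the unit circle onto a neighborhood of $\Gamma$ with
\begin{equation}\label{eq:Psi}
\lambda(\Psi(\tau))=R\tau^{-M},\qquad
\Psi(\tau)=\tau\exp\sum_{p\in\mathbb Z}\beta_p\tau^p .
\end{equation}

\emph{Step 3: symmetry in the annulus.} Let $\xi_j(t)$, $j\in J$, be the local inverses of $\lambda$ near $t=t_2$ at the maximum points in $\cA\cap\{g=x_2\}$. Here $|J|\ge n/N$. By Lemma~\ref{lem:generic}, the holomorphic function
\begin{equation}\label{eq:product}
t\mapsto\xi_j(t)\,\overline{\xi_j(\bar t)}
\end{equation}
does not depend on $j$. Join $t_2$ to $R$ by a path which, apart from its endpoints, lies in $\{\max_{g=x_3}|\lambda|<|t|<R\}$ and avoids the critical values of $\lambda$ on $\overline\cA$ and their conjugates. Lifts of this path and of its conjugate that start in $\cG$ cannot reach the level $x_3$. They therefore stay in $\cG$ and end on $\Gamma$. Hence the $\xi_j$ continue along both paths, and distinct branches remain distinct.

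Near $t=R$ the two continuations are $\Psi(\omega_j\varrho)$ and $\Psi(\tilde\omega_j\varrho)$, where $\varrho=(R/t)^{1/M}$ is near $1$, $\omega_j^M=\tilde\omega_j^M=1$, and the $\omega_j$ are distinct. In particular $M\ge n/N$. Continuing~\eqref{eq:product}, we find that
\[
\frac{\omega_j}{\tilde\omega_j}\,\varrho^2
\exp\sum_{p\in\mathbb Z}\bigl(\beta_p\omega_j^p+\bar\beta_p\tilde\omega_j^{-p}\bigr)\varrho^p
\]
is independent of $j$. Logarithmic differentiation and uniqueness of Laurent coefficients show that each coefficient in the sum is independent of $j$. Then so is $\kappa=\omega_j/\tilde\omega_j$. Consequently $\beta_p\omega_j^p+\bar\beta_p\kappa^p\omega_j^{-p}$ is independent of $j$.

If $\beta_p\ne0$, this is a quadratic equation for $\omega_j^p$. Each of its roots comes from at most $\gcd(p,M)$ indices $j$, so $\gcd(p,M)\ge n/(2N)$. Thus $M/\gcd(p,M)\le k_0$ with an integer $k_0$ independent of $n$ and $p$. It follows that
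\[
D^*=M/\gcd(M,k_0!)\ge cn
\]
divides $M$ and every $p$ with $\beta_p\ne0$. By~\eqref{eq:Psi}, $\lambda$ is invariant under $\xi\mapsto e^{2\pi i/D^*}\xi$ near $\Gamma$, and hence in $\cA$.

\emph{Step 4: symmetry at infinity.} Only finitely many of the ascending gradient lines of $g$ that start in $\cA\cap\{g=x_2\}$ meet a critical point. Choose an arc of starting points that avoids them. Its gradient lines run to infinity, and they fill a region which a branch of $s=\log B$ maps conformally onto a horizontal half-strip. Its width can be taken independent of $n$. As a function of $s$, $\lambda$ is holomorphic in the half-strip and has the period $2\pi im/D^*=O(1/n)$ near its left end. By the identity theorem it has this period throughout.

Therefore the power series $\lambda(\chi(w))$ in $1/w$ is invariant under rotation by $2\pi m/D^*$. The greatest common divisor $D_n$ of the exponents occurring in it is thus a positive integer multiple of $D^*/m$, and $D_n\ge cn$. Since
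\[
w\frac{d}{dw}\log\frac{b_n(\chi(w))}{w^n}=-\lambda(\chi(w)),
\]
the function $b_n(\chi(w))/w^n$ is a power series in $w^{-D_n}$. Lemma~\ref{lem:balanced} now gives $\delta_n=0$ and $b_n=F_n$. Finally, $h_n$ vanishes to order at least $D_n$ at infinity, and $a(x_0)\le1$. As in~\eqref{eq:schwarz},
\[
e^{-C_0n}\le A(x_2)\le a(x_2)\le e^{-D_n(x_2-x_0)},
\]
so $D_n\le Cn$.
\end{proof}

\subsection{From symmetry to elliptic pre-images}

We use the polynomial form of L\"uroth's theorem~\cite[Chapter~1]{Schinzel}: a subfield of $\C(z)$ generated over $\C$ by nonconstant polynomials equals $\C(Q)$ for a monic polynomial $Q$, and the polynomials in it form $\C[Q]$. We also need a lemma obtained by Castelnuovo's method of hyperplane sections~\cite[Chapter~III]{ACGH}.

\begin{lemma}\label{lem:curves}
Let $\cC,\cC'$ be irreducible curves in $\mathbb P^r(\C)$, $r\ge3$, neither contained in a hyperplane. Let $\deg\cC\le tr$ with an integer $t$, and put $K=(2t+1)(t+1)+1$. If every form of degree $K$ that vanishes on $\cC$ vanishes on $\cC'$, then $\cC=\cC'$.
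\end{lemma}

\begin{proof}
Suppose that $\cC\ne\cC'$, and let $\nu=\deg\cC$. By the general position theorem~\cite[Chapter~III, \S1]{ACGH}, a general hyperplane meets $\cC$ in $\nu$ points, any $r$ of which are linearly independent. It also contains $r$ independent points of $\cC'\setminus\cC$. These $\nu+r$ points form a union of at most $t+1$ independent sets.

Let $p$ be one of the points and $I$ one of these sets. After removal of at most one point from $I\setminus\{p\}$, the span of the rest does not contain $p$. So $I\setminus\{p\}$ is covered by two hyperplanes avoiding $p$. It follows that forms of any degree $i\ge2t+2$ take arbitrary values at the $\nu+r$ points.

Let $\mathcal R_i$ be the space of forms of degree $i$ modulo those vanishing on $\cC\cup\cC'$. Multiplication by the equation of the hyperplane embeds $\mathcal R_{i-1}$ into the subspace of $\mathcal R_i$ vanishing at our points. Hence
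\[
\dim\mathcal R_K\ge1+(K-2t-1)(\nu+r).
\]
On the other hand, the hypothesis and B\'ezout's theorem give $\dim\mathcal R_K\le K\nu+1$. Thus $Kr\le(2t+1)(\nu+r)\le(2t+1)(t+1)r$, a contradiction.
\end{proof}

The Laurent polynomials $w^d+\gamma w^{-d}$ that emerge below are also the exceptions in Zannier's theorem on compositions with few terms~\cite{Zannier}. We do not use that theorem; our series are infinite and are not known to be algebraic.

\begin{proposition}\label{prop:alg}
If~\eqref{eq:lac} holds, with one constant $C$, for all $n$ in a set $S$ of positive upper density, then $E$ is an elliptic pre-image.
\end{proposition}

\begin{proof}
Suppose not, so that no $f_d$ has the form $w^d+\gamma w^{-d}$. In this proof $C$ is a fixed integer. There are $\eta>0$ and a sequence of integers $X\to\infty$ for which $S_X=S\cap(X,2X]$ has at least $\eta X$ elements. For $n\in S_X$ we have $X/C\le D_n\le2CX$.

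\emph{Step 1: no value of $D_n$ is taken more than $o(X)$ times on $S_X$.} Fix $\ell_0$, and suppose that $n,n'\in S_X$ satisfy $n<n'\le n+\ell_0$ and $D_n=D_{n'}=D$. Write $\C(F_n,F_{n'})=\C(Q)$ and $q=Q\circ\chi$. The degree $\ell$ of $Q$ divides $n'-n$, so $\ell\le\ell_0$. With $\varepsilon=e^{2\pi i/D}$, the substitution $w\mapsto\varepsilon w$ multiplies $f_n$ and $f_{n'}$ by constants. Hence $q(\varepsilon w)$ generates $\C(q)$ and is a M\"obius transform of $q(w)$. The behavior at infinity gives $q(\varepsilon w)=\varepsilon^\ell q(w)+\text{const}$.

All nonzero exponents in $q$ are therefore congruent to $\ell$ modulo $D$, and $f_\ell=w^\ell+O(w^{\ell-D})$. For large $X$ this is impossible, because $f_\ell\ne w^\ell$ for all $\ell\le\ell_0$. Since $\ell_0$ was arbitrary, the claim follows.

\emph{Step 2: most $f_n$ begin with few terms.} Fix an integer $k>6\cdot2^{2C+1}$ and put $s=k^2$. We claim that for each fixed integer $L\ge1$, all but $o(X)$ elements $n\in S_X$ have fewer than $k$ nonzero coefficients among $c_{n,0},\dots,c_{n,L}$.

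Otherwise, by Step~1, the number of distinct values $D_n$ among the exceptions is unbounded as $X\to\infty$. We can then choose exceptions $n_1,\dots,n_s\in S_X$ such that
\begin{equation}\label{eq:indep}
\sum_i y_iD_{n_i}\ne0\quad\text{for all }y\in\mathbb Z^s\setminus\{0\}\text{ with }\max_i|y_i|\le2C^2sL,
\end{equation}
since each successive choice has to avoid only boundedly many values.

For a partition of $\{1,\dots,s\}$ into $k$ blocks of size $k$, form the product over the blocks of the Vandermonde determinants in the corresponding variables $e_i$. Let $\mathcal V\subset\C[e_1,\dots,e_s]$ be the span of these products. Its elements have degree less than $k$ in each variable. The space $\mathcal V$ is the Specht module of the square diagram, so the hook length formula~\cite[Lecture~4]{FH} gives
\[
\dim\mathcal V\ge\frac{s!}{(2k)^s}\ge(k/6)^s>2^{(2C+1)s}.
\]
For $j\in\mathbb Z_{\ge0}^s$ put $e_i(j)=n_i-j_iD_{n_i}$. If $\sum_ie_i(j)\ge0$, then $\sum_ij_i\le2Cs$. There are at most $\binom{2Cs+s}{s}\le2^{(2C+1)s}$ such $j$. So some nonzero $V\in\mathcal V$ vanishes at all the corresponding points $e(j)$.

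In the expression of $V$ by products, replace each Vandermonde determinant by the Wronskian of the corresponding $f_{n_i}$ with respect to $w\,d/dw$. By multilinearity and the chain rule for Wronskians, the result is
\[
\sum_jV(e(j))\prod_ic_{n_i,j_i}w^{e_i(j)}
=(w\chi'(w))^{k^2(k-1)/2}\,p(\chi(w))
\]
for some polynomial $p$. The left side tends to zero at infinity, so $p=0$. If all $j_i\le L$, then any $j'$ with the same total exponent as $j$ has all $j_i'\le2C^2sL$, and so $j'=j$ by~\eqref{eq:indep}. Hence $V$ vanishes on the Cartesian product of the sets
\[
\{n_i-lD_{n_i}:0\le l\le L,\ c_{n_i,l}\ne0\},\qquad i=1,\dots,s.
\]
Each of these has at least $k$ elements. This forces $V=0$, a contradiction.

\emph{Step 3: truncation.} Put $t=\lceil4k/\eta\rceil$, take $K$ from Lemma~\ref{lem:curves}, and let $\Lambda=2C+4KC^2$ and $L=\Lambda^k$. For each nonexceptional $n$ in Step~2, the $c_{n,j}$ vanish throughout one of the $k$ ranges $\Lambda^i<j\le\Lambda^{i+1}$, $0\le i<k$. For large $X$, one value of $i$ therefore serves a set $S'\subset S_X$ of $r\ge\eta X/(2k)$ degrees. Note that $2X\le tr$. For $n\in S'$ let
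\[
\tilde f_n(w)=\sum_{j\le\Lambda^i}c_{n,j}w^{n-jD_n},\qquad Y=2CX\Lambda^i.
\]
The exponents of $\tilde f_n$ lie in $[-Y,Y]$, and $f_n-\tilde f_n=O(w^{-2KY})$ by the choice of $\Lambda$.

Suppose that a polynomial of total degree at most $K$ vanishes identically at $(F_n)_{n\in S'}$. Its value at $(\tilde f_n)_{n\in S'}$ is then $O(w^{-(K+1)Y})$, and is a Laurent polynomial with exponents at least $-KY$. So this value is zero. Consider the curves in $\mathbb P^r$ parametrized by $(1,(F_n)_{n\in S'})$ and $(1,(\tilde f_n)_{n\in S'})$. Neither lies in a hyperplane, since the coordinates have distinct orders at infinity, and the first has degree at most $2X$. By Lemma~\ref{lem:curves} they coincide. Thus $F_n\mapsto\tilde f_n$ extends to an isomorphism over $\C$ of the fields that they generate.

Write $\C(F_n:n\in S')=\C(Q)$, $d=\deg Q$ and $F_n=\Pi_n\circ Q$ with monic polynomials $\Pi_n$. All $r$ elements of $S'$ are multiples of $d$, so $d\le t$. The image $\tilde q\in\C(w)$ of $Q$ satisfies $\tilde f_n=\Pi_n\circ\tilde q$. Hence $\tilde q$ is a Laurent polynomial with a pole of order $d$ at infinity. Its pole order $d'\ge0$ at zero satisfies $d'\le dY/n\le2CtL$. In particular, $d$ and $d'$ are bounded independently of $X$.

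\emph{Step 4: the form of $\tilde q$.} Take $n\in S'$, with $X$ so large that $D=D_n>d+d'$. Let $\phi(y)=y+O(1)$ be the inverse near infinity of $\Pi_n(y)^{d/n}=y+O(1)$. Both $f_n$ and $\tilde f_n$ equal $w^n(1+O(w^{-D}))$. So, with a root of unity $\varepsilon$,
\begin{equation}\label{eq:q}
Q(\chi(w))=\phi(w^d)+O(w^{d-D}),\qquad
\tilde q(w)=\phi(\varepsilon w^d)+O(w^{d-D})
\end{equation}
as $w\to\infty$. Since $d-D<-d'$, all exponents of $\tilde q$ are multiples of $d$.

Suppose that $d'>0$. The exponents of $\tilde f_n$ are congruent modulo $D$, so $\tilde f_n=\text{const}\cdot w^{-d'n/d}(1+O(w^D))$ as $w\to0$. Hence $\tilde q(w)=\phi(\beta w^{-d'})+O(w^{D-d'})$ there, with some $\beta\ne0$. Since $D-d'>d$, all exponents of $\tilde q$ are also multiples of $d'$, and so $d'=d$.

In either case only the exponents $d,0,-d$ can occur in $\tilde q$. By~\eqref{eq:q}, the same holds for the exponents of $Q\circ\chi$ that exceed $d-D$. Therefore $Q-F_d$ is constant and
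\[
f_d(w)=w^d+\gamma w^{-d}+O(w^{d-D}).
\]
One value of $d$ occurs for arbitrarily large $X$, and $D\ge X/C$. For this $d$ we obtain $f_d=w^d+\gamma w^{-d}$, contrary to our assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only (iii)$\Rightarrow$(i) remains. Suppose that (iii) holds and (i) fails. Since $\Sigma$ is uncountable, three of the numbers $\log\sigma$, $\sigma\in\Sigma$, lie outside $Z$ and in one interval free of critical values of $g$. Propositions~\ref{prop:sym} and~\ref{prop:alg} give a contradiction.
\end{proof}

\begin{corollary}\label{cor:single}
Let $E$ not be an elliptic pre-image. Then all but countably many $\sigma>1$ have the following property: for no admissible sequence does $\{n:b_n=T_n(\cdot;E_\sigma)\}$ contain an infinite arithmetic progression.
\end{corollary}

\begin{proof}
Otherwise uncountably many $\sigma$, each with its own admissible sequence, share one progression and one integer bound for $|\delta_n|$. We may assume that their logarithms lie outside $Z$ and in one interval free of critical values of $g$. The bound leaves at most $\nu$ possibilities for $b_n$, with $\nu$ independent of $n$. Take $2\nu+1$ of the $\sigma$. For each $n$ in the progression, three of them have the same $b_n$, and some triple occurs on a set of positive upper density. This contradicts Propositions~\ref{prop:sym} and~\ref{prop:alg}.
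\end{proof}

\section{Faber--Walsh polynomials on several real intervals}\label{sec:real}

Let $E=I_1\cup\dots\cup I_N$ consist of $N\ge2$ disjoint nondegenerate real intervals, ordered from left to right, and label the foci accordingly. Here no level curves are needed.

\begin{theorem}\label{thm:real}
For such a set $E$ and every admissible sequence there are $c,C>0$ and $n_0$ with
\begin{equation}\label{eq:ratio}
1+c|\delta_n|\le\frac{\|b_n\|_E}{\|T_n(\cdot;E)\|_E}\le1+C|\delta_n|,\qquad n\ge n_0.
\end{equation}
Thus, for $n\ge n_0$, we have $b_n=T_n(\cdot;E)$ if and only if $N_{n,j}=nm_j$ for all $j$. Some admissible sequence gives $b_n=T_n(\cdot;E)$ for infinitely many $n$ if and only if $E$ is a polynomial pre-image of a segment.
\end{theorem}

The foci are real and $\Phi(\bar z)=\overline{\Phi(z)}$; see~\cite[Section~2]{SS}. Subscripts $\pm$ denote boundary values from above and below. Since a nonzero $\delta_n$ may be extremely small, we need an asymptotic formula whose error is proportional to $|\delta_n|$.

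\begin{lemma}\label{lem:real}
There is $\theta\in(0,1)$ with the following property. Let $v$ be a fixed real rational function, finite at infinity and with poles only at the foci. Let $p_n$ be the polynomial part of $(u_nv)\circ\Phi$. Then, uniformly on $E$ and for $n\ge1$,
\begin{align*}
p_n&=2\re\,(u_nv)(\Phi_+)+O(\theta^n\mu^n),\\
b_n&=2\re\,u_n(\Phi_+)+O(|\delta_n|\theta^n\mu^n).
\end{align*}
\end{lemma}

\begin{proof}
Since $\partial\cL$ is analytic, the composition of $\Phi$ with the Joukowski map of $I_j$ extends analytically across the unit circle. Inverting the Joukowski variable gives the continuation $\Phi^*$ of $\Phi$ through $I_j$. Let $\Delta$ be a union of disjoint closed filled ellipses around the $I_j$, so small that $\Phi^*$ is defined there and stays away from the foci. The sum $(u_nv)(\Phi)+(u_nv)(\Phi^*)$ is invariant under the inversion, and hence holomorphic on $\Delta$. For $x\in E$, Cauchy's formula gives
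\[
p_n(x)=2\re\,(u_nv)(\Phi_+(x))-\frac1{2\pi i}\int_{\partial\Delta}\frac{(u_nv)(\Phi^*(\zeta))}{\zeta-x}\,d\zeta .
\]
Let $I$ be the convex hull of $E$. In $\C\setminus I$ the function $B$ is single-valued, and it continues through $E$ as $\mu^2/B$. Continuing the identity
\[
u_n(\Phi)=B^n\exp\sum_j\delta_{n,j}\log\frac{\Phi-a_j}{\Phi-a_1}
\]
through $E$, we get $u_n(\Phi^*)=\mu^{2n}B^{-n}(1+O(|\delta_n|))$ on $\partial\Delta\setminus\R$. Outside the interior of $\Delta$ we have $|\mu/B|\le\theta$ for some $\theta<1$. This proves the first formula.

For the second, take $v=1$. It remains to estimate the integral of $\mu^{2n}B^{-n}/(\zeta-x)$ over $\partial\Delta$. By Cauchy's theorem outside $\Delta\cup I$, it equals, up to sign,
\[
\mu^{2n}\int_{I\setminus\Delta}\frac{B_+^{-n}-B_-^{-n}}{\zeta-x}\,d\zeta .
\]
Between $I_j$ and $I_{j+1}$ we have $(B_+/B_-)^n=\exp(2\pi i\,n\sum_{l>j}m_l)=1+O(|\delta_n|)$, because the $N_{n,l}$ are integers. So the integral is $O(|\delta_n|\theta^n\mu^n)$.
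\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
By Lemma~\ref{lem:real} and~\eqref{eq:modu}, $\|b_n\|_E\le2\mu^n(1+C|\delta_n|)$. Schiefermayr's inequality $\|T_n(\cdot;E)\|_E\ge2\mu^n$ for real sets~\cite{Schiefermayr} gives the upper bound.

Suppose that the lower bound fails. Then, along a sequence $n\to\infty$, we have $\epsilon_n=|\delta_n|>0$, $\delta_n/\epsilon_n\to\delta\ne0$, and the ratio in~\eqref{eq:ratio} is $1+o(\epsilon_n)$. The function $G=G_\delta$ extends continuously to $E$ and is not constant there. Let $G^*$ be its maximum on $E$. We have $G_{\delta_n}=\epsilon_n(G+o(1))$. Moreover $\arg u_n(\Phi_+)=n\arg B_++O(1)$, and $\arg B_+$ is strictly monotone on each interval. So the points at which $u_n(\Phi_+)$ is real become dense in $E$, and Lemma~\ref{lem:real} yields
\begin{equation}\label{eq:lower}
\|b_n\|_E\ge2\mu^n\exp\bigl(\epsilon_n(G^*-o(1))\bigr).
\end{equation}

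Choose $\kappa>0$ such that $Y=\{x\in E:G(x)\ge G^*-\kappa\}$ differs from $E$. Then $Y'=\Phi_+(Y)\cup\Phi_-(Y)$ is a proper closed subset of $\partial\cL$, so every component of $\widehat\C\setminus Y'$ contains a focus. By Runge's theorem, a rational function with poles at the foci approximates $2$ on $Y'$ and $0$ at infinity, with error less than $1/2$. Subtracting its value at infinity and symmetrizing, we obtain a real rational $v$ with $v(\infty)=0$ and $\re v\ge1$ on $Y'$. The corresponding $p_n$ has degree less than $n$.

Since $\epsilon_n$ is bounded, $\log|1-\eta\epsilon_nv|\le\epsilon_n(-\eta\re v+C\eta^2)$ on $\partial\cL$ for $\eta>0$. For a sufficiently small fixed $\eta$, considering $Y$ and $E\setminus Y$ separately gives
\[
G-\eta\re v(\Phi_+)+C\eta^2\le G^*-\eta/2\quad\text{on }E.
\]
By Lemma~\ref{lem:real},
\[
\|T_n(\cdot;E)\|_E\le\|b_n-\eta\epsilon_np_n\|_E
\le2\mu^n\exp\bigl(\epsilon_n(G^*-\eta/2+o(1))\bigr).
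\]
Together with~\eqref{eq:lower}, this makes the ratio at least $1+\eta\epsilon_n/3$ for large $n$, a contradiction. This proves~\eqref{eq:ratio}.

If $b_n=T_n(\cdot;E)$ infinitely often, then $\delta_n=0$ for some $n\ge1$. Lemma~\ref{lem:real} gives $b_n=B_+^n+\mu^{2n}B_+^{-n}$ on $E$, and by analytic continuation $f_n=w^n+\mu^{2n}w^{-n}$. By Lemma~\ref{lem:elliptic}, $E$ is a polynomial pre-image of a segment. The converse is part of Theorem~\ref{thm:main}.
\end{proof}

For two intervals, the nodes used in~\cite{SL} satisfy $N_{n,1}=\lfloor nm_1\rfloor$. For large $n$ the relative excess of $\|b_n\|_E$ over the minimal norm is then comparable to the fractional part of $nm_1$.

\section{Two non-real examples}\label{sec:ex}

\subsection{Sets with a circular component}

Suppose that $N\ge2$ and one component of $E$ is a disk, as for the two disks in~\cite[Section~5.1]{SL}. Then $E$ is not an elliptic pre-image, so Corollary~\ref{cor:single} applies. To see this, let the disk be the unit disk, and suppose that $E=P^{-1}(\Omega)$ with $\deg P=d$ and $\Omega$ centered at $0$. Since $P$ is open, $\Omega$ is not a segment. Hence $\re(\alpha P^2)+|P|^2$ is constant on the unit circle for some $\alpha\in\C$. The Fourier coefficient of order $2d$ gives $\alpha=0$. A polynomial of constant modulus on the unit circle is a monomial, so $E$ would be connected.

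\subsection{Generalized Julia sets}

Chebyshev polynomials of Julia sets and generalized Julia sets were found in~\cite{Alpan,KB,Stawiska}. A construction of the same kind shows that in Theorem~\ref{thm:main} positive upper density cannot be replaced by a lower bound of order $o(X)$ for the counting function along a sequence of $X$.

\begin{proposition}
Let $N\ge1$, and let $\omega$ be a positive function with $\omega(X)\to0$ as $X\to\infty$. There are a set $E$ with $N$ components, which is not an elliptic pre-image, and an admissible sequence such that
\[
S=\{n:b_n=T_n(\cdot;E_\sigma)\text{ for all }\sigma\ge1\}
\]
satisfies $|S\cap[1,X]|\ge\omega(X)X$ for arbitrarily large $X$.
\end{proposition}

\begin{proof}
Put $n_0=N$. For $j\ge1$ choose a multiple $d_j\ge3$ of $j$ so large that $n_j=d_jn_{j-1}$ satisfies $\omega(n_j)\le1/(2n_{j-1})$. Let $P_j(z)=z^{d_j}+1/4$ and
\[
K_j=\bigcap_{l>j}\{z:|P_l\circ\dots\circ P_{j+1}(z)|\le2\},\qquad j\ge0.
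\]
Every $P_l$ maps the disk $|z|\le1/2$ into itself, so this disk contains all finite critical values of the compositions. Hence $K_j$ is a decreasing intersection of closed Jordan domains containing this disk. It is connected, has connected complement, and equals $P_{j+1}^{-1}(K_{j+1})$.

Put $Q_0(z)=z^N+3$ and $Q_j=P_j\circ Q_{j-1}$. The set $E=Q_0^{-1}(K_0)=Q_j^{-1}(K_j)$ has $N$ components, and all its exponents equal $1/N$. Take nodes that run periodically through the foci. The set $K_j$ is invariant under rotation by $2\pi/d_{j+1}$. For $1\le k<d_{j+1}$, uniqueness therefore shows that $z^k$ is both its monic Faber polynomial and the Chebyshev polynomial of $(K_j)_\sigma$ for every $\sigma\ge1$. Since $\delta_{kn_j}=0$, \eqref{eq:transplant} gives $F_{kn_j}=Q_j^k$ and $kn_j\in S$. Thus
\[
|S\cap[1,n_{j+1}]|\ge d_{j+1}-1\ge\frac{n_{j+1}}{2n_j}\ge\omega(n_{j+1})\,n_{j+1}.
\]

Suppose that $E$ is an elliptic pre-image under a polynomial of degree $d$. For $j\ge d$ the number $n_j$ is a multiple of $d$. With $y=w^{n_j}$ and $p=d_{j+1}$, Lemma~\ref{lem:elliptic} and $Q_{j+1}=Q_j^p+1/4$ give
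\[
(y+\gamma/y)^p+1/4=y^p+\gamma^py^{-p}
\]
for some $\gamma$. The coefficient of $y^{p-2}$ shows that $\gamma=0$, and then the constant terms disagree.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alpan} G.~Alpan, \emph{Chebyshev polynomials on generalized Julia sets}, Comput. Methods Funct. Theory, 16 (2016), pp.~387--393.

\bibitem{ACGH} E.~Arbarello, M.~Cornalba, P.~A. Griffiths, and J.~Harris, \emph{Geometry of Algebraic Curves, Vol.~I}, Springer, 1985.

\bibitem{Blumenthal} O.~Blumenthal, \emph{Sur le mode de croissance des fonctions enti\`eres}, Bull. Soc. Math. France, 35 (1907), pp.~213--232.

\bibitem{CSZ} J.~S. Christiansen, B.~Simon, and M.~Zinchenko, \emph{Asymptotics of Chebyshev polynomials, IV. Comments on the complex case}, J. Anal. Math., 141 (2020), pp.~207--223.

\bibitem{EPS} V.~Evdoridou, L.~Pardo-Sim\'on, and D.~J. Sixsmith, \emph{On a result of Hayman concerning the maximum modulus set}, arXiv:2012.07409.

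\bibitem{Faber} G.~Faber, \emph{\"Uber Tschebyscheffsche Polynome}, J. Reine Angew. Math., 150 (1920), pp.~79--106.

\bibitem{Fischer} B.~Fischer, \emph{Chebyshev polynomials for disjoint compact sets}, Constr. Approx., 8 (1992), pp.~309--329.

\bibitem{FP} B.~Fischer and F.~Peherstorfer, \emph{Chebyshev approximation via polynomial mappings and the convergence behaviour of Krylov subspace methods}, Electron. Trans. Numer. Anal., 12 (2001), pp.~205--215.

\bibitem{FH} W.~Fulton and J.~Harris, \emph{Representation Theory}, Springer, 1991.

\bibitem{GM} J.~B. Garnett and D.~E. Marshall, \emph{Harmonic Measure}, Cambridge University Press, 2005.

\bibitem{Hayman} W.~K. Hayman, \emph{A characterization of the maximum modulus of functions regular at the origin}, J. Anal. Math., 1 (1951), pp.~135--154.

\bibitem{KB} S.~Kamo and P.~Borodin, \emph{Chebyshev polynomials for Julia sets}, Moscow Univ. Math. Bull., 49 (1994), pp.~44--45.

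\bibitem{Levin} B.~Ya. Levin, \emph{Lectures on Entire Functions}, American Mathematical Society, 1996.

\bibitem{MR} E.~Mi\~na-D\'iaz and O.~Rubin, \emph{Chebyshev polynomials on equipotential curves}, arXiv:2505.03967.

\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Schiefermayr} K.~Schiefermayr, \emph{A lower bound for the minimum deviation of the Chebyshev polynomial on a compact real set}, East J. Approx., 14 (2008), pp.~223--233.

\bibitem{SS} K.~Schiefermayr and O.~S\`ete, \emph{Walsh's conformal map onto lemniscatic domains for polynomial pre-images I}, arXiv:2203.14716.

\bibitem{Schinzel} A.~Schinzel, \emph{Polynomials with Special Regard to Reducibility}, Cambridge University Press, 2000.

\bibitem{SL} O.~S\`ete and J.~Liesen, \emph{Properties and examples of Faber--Walsh polynomials}, Comput. Methods Funct. Theory, 17 (2017), pp.~151--177; arXiv:1502.07633.

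\bibitem{Stawiska} M.~Stawiska, \emph{Chebyshev polynomials on equipotential curves of a quadratic Julia set}, Univ. Iagel. Acta Math., 33 (1996), pp.~191--198.

\bibitem{Walsh56} J.~L. Walsh, \emph{On the conformal mapping of multiply connected regions}, Trans. Amer. Math. Soc., 82 (1956), pp.~128--146.

\bibitem{Walsh58} J.~L. Walsh, \emph{A generalization of Faber's polynomials}, Math. Ann., 136 (1958), pp.~23--33.

\bibitem{Zannier} U.~Zannier, \emph{On the number of terms of a composite polynomial}, Acta Arith., 127 (2007), pp.~157--167; addendum, 140 (2009), pp.~93--99.

\bibitem{Counter} \emph{A counterexample to the Mi\~na-D\'iaz--Rubin problem on equipotential Chebyshev polynomials}, preprint, arXiv:2612.43331.

\end{thebibliography}

\end{document}
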